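# Steepest Descent for Quadratic Bilevel Programming: Undecidable Termination and Noncomputable Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vicente, Savard, and Júdice proposed a steepest descent method with exact stepsizes for quadratic bilevel programs and asserted that it always ends at a local minimum. We study this method in exact arithmetic, with its maximum-norm direction problem solved to optimality. We construct a single rational program that satisfies their regularity assumptions, has identity Hessians at both levels, and has only one local minimum. On this program, the method simulates a universal computer. Whether it terminates from a given rational starting point is undecidable, and whether it converges to the minimum is $\Pi^0_2$-complete. Its limit can be a noncomputable point. The same results hold for Zoutendijk's maximum-norm method, without antijamming safeguards, applied to Euclidean projection onto a cone with linearly independent constraints. Undecidability also holds for the hybrid of pivoting and steepest descent, when the program and the initial extreme point are the input.

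**Key Words.** Bilevel programming, quadratic programming, steepest descent, feasible directions, jamming, undecidability.

## 1. Introduction

A bilevel program has the form

$$\min_{x,y}\ F(x,y),\qquad \text{s.t. } x\in X,\quad y\in\operatorname{argmin}\{f(x,y'):y'\in Y(x)\}.$$

Its feasible set is called the induced region. We consider the case in which $F$ is a strictly convex quadratic function, $f$ is quadratic and strictly convex in $y$, and the constraints are linear.

Vicente, Savard, and Júdice (Ref. 1) gave two descent methods for this case. The first pivots between extreme points of the induced region and may stop short of a local minimum. The second follows the steepest descent direction of Savard and Gauvin (Ref. 2), normalized in the maximum norm, with an exact stepsize. Section 4.3 of Ref. 1 combines the two, on the ground that the second always ends at a local minimum. This can be read as finite termination or, more cautiously, as convergence. Under either reading, one would like to complete the analysis with an iteration bound, or at least with a test for the starting points from which the assertion holds.

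Checking local optimality is NP-hard (Ref. 1), and the complexity of finding local solutions has since been studied in Refs. 3 and 4. Such hardness results say nothing about programs whose objective, as a function of $x$ alone, is convex.

On convex problems, the classical danger for methods of feasible directions (Ref. 5) is jamming, that is, convergence to a nonstationary point. Wolfe (Ref. 6) gave an example with a nonquadratic objective, and safeguards are known (Refs. 5 and 7). Among lower bounds for related algorithms, the active-set method can need exponentially many steps under every pivot rule (Ref. 8), and predicting the simplex method is PSPACE-complete for certain rules (Refs. 9 and 10).

Undecidability is known for iterated piecewise affine maps (Refs. 11 and 12) and for systems with piecewise constant derivatives (Refs. 13 and 14). Noncomputable limits go back to Specker (Ref. 15) and occur for iterations of computable nonexpansive maps (Ref. 16). In those results, the map or vector field can be designed directly. Here, it has to come from a prescribed algorithm applied to a finite list of rational data.

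We show that neither an iteration bound nor a test exists. There is one rational program, with identity Hessians, nondegenerate extreme points, and a unique local minimum, for which the exact method has the following properties.

(i) The set of rational starting points from which it terminates is $\Sigma^0_1$-complete, like the halting problem.

(ii) The set of rational starting points from which it converges to the minimum is $\Pi^0_2$-complete. Thus, even an oracle for the halting problem cannot decide convergence.

(iii) Among terminating runs, the number of iterations needed to reach a certain fixed accuracy has no computable bound.

(iv) On a certain segment ending at the minimum, the limits of runs are exactly the points whose parameter is a left-computable real number.

Statements (i), (ii), and (iv) attain the upper bounds that hold for any computable descent method on this program. We know of no earlier undecidability result for this method, or for Zoutendijk's method on strictly convex quadratic programs.

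Several ingredients are borrowed. A variable whose steady progress forces every line search to reach the boundary appears in Wolfe's example. The encoding of a machine by positive parts of linear forms follows Refs. 11 and 12. Running a computation at shrinking scales, so that it takes finite total time, is an idea used in Ref. 14. Our contribution is to make steepest descent for a squared Euclidean distance execute such a computation, and to let the computation enlarge its scale as well as reduce it. The enlargement is what gives (ii) and (iv).

Section 2 introduces the programs and the method. Section 3 converts a counter machine into a walk in a polyhedral cone. Section 4 realizes this walk by steepest descent and treats the hybrid approach. Section 5 proves (i)–(iv), and Section 6 discusses their scope.

## 2. Problem Definition and Properties

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for a vector of ones, and $\alpha^+=\max\{\alpha,0\}$, taken componentwise. All our examples have the form

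$$\text{(QBP)}\qquad \min_{x,y}\ F(x,y)=\tfrac12\|x-a\|^2+\tfrac12\|y+\mu\mathbf 1\|^2,$$

$$\text{s.t. } x\ge0,\qquad y\in\operatorname{argmin}\{\tfrac12y^Ty-y^T(Hx-h):y\ge0\},$$

where $H\in\mathbb Q^{m\times n}$ has rows $H_i$, the vectors $a,h$ are rational, and $\mu>0$ is rational. This is the problem of Ref. 1 with both Hessians equal to the identity.

The lower level solution is $y(x)=(Hx-h)^+$. The function $\varphi(x)=F(x,y(x))$ is strongly convex, so problem QBP has exactly one local minimum. The lower level constraints are bounds on distinct variables, so their gradients are always linearly independent.

At a point $(x,y(x))$, the steepest descent method solves the linear-quadratic bilevel program of Section 4 of Ref. 1. Its lower level solution is the directional derivative $w=y'(x;z)$, and it minimizes $\varphi'(x;z)$ subject to $\|z\|_\infty\le1$. We also require $z_j\ge0$ if $x_j=0$, although this case never arises in the runs that we construct.

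The method stops if the optimal value is zero. Otherwise, it moves along $(z,w)$ with stepsize $\min\{\sigma',\sigma_{\max}\}$. Here, $\sigma'$ minimizes $F$ along the line, and $\sigma_{\max}$ is the largest step that preserves feasibility and the nonnegativity of the lower level multipliers. We regard a finite run as converging to its last iterate.

We need explicit formulas only when $x>0$ and $Hx\le h$. Then $y=0$, and the multiplier vector is $h-Hx$. Let $\mathcal A(x)=\{i:H_ix=h_i\}$. We have $w_i=(H_iz)^+$ for $i\in\mathcal A(x)$, and $w_i=0$ otherwise. The direction problem is

$$\min\Big\{(x-a)^Tz+\mu\sum_{i\in\mathcal A(x)}(H_iz)^+:\ \|z\|_\infty\le1\Big\}.\tag{1}$$

If $w=0$, then

$$\sigma'=\frac{(a-x)^Tz}{\|z\|^2},\qquad \sigma_{\max}=\sup\{\sigma:H(x+\sigma z)\le h,\ x+\sigma z\ge0\}.\tag{2}$$

We compare this with Zoutendijk's method for the projection problem

$$\text{(PP)}\qquad \min\ \tfrac12\|x-a\|^2,\qquad\text{s.t. } Hx\le h.$$

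That method takes its direction from

$$\min\{(x-a)^Tz:\ H_iz\le0\ \text{for } i\in\mathcal A(x),\ \|z\|_\infty\le1\},\tag{3}$$

and its stepsize from (2), with the condition $x+\sigma z\ge0$ omitted.

**Lemma 2.1.** Let $H$ have a right inverse $H^\dagger$ whose entries are at most $\nu$ in absolute value. If $Hx\le h$ and $\mu>2\nu\|x-a\|_1$, then (1) and (3) have the same optimal solutions and the same value.

**Proof.** The objectives agree on the feasible set of (3). Let $z$ be feasible for (1) but not for (3), so that $w\ne0$. Set

$$\delta=\|H^\dagger w\|_\infty\le\nu\|w\|_1,\qquad \hat z=(z-H^\dagger w)/(1+\delta).$$

Then $\hat z$ is feasible for (3), and $\|\hat z-z\|_\infty\le2\delta$. Hence,

$$(x-a)^T\hat z<(x-a)^Tz+\mu\|w\|_1,$$

and $z$ is not optimal for (1). □

The following notions are those of Ref. 1.

**Definition 2.1.** An *extreme induced region (EIR) point* is the $(x,y)$ part of a basic feasible solution of

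$$y-Hx+h-\beta=0,\qquad x,y,\beta\ge0,\tag{4}$$

that satisfies $y^T\beta=0$. It is *nondegenerate* if its basic variables are positive. Two EIR points are *adjacent* if their bases differ in one column. A *local star induced region (LSIR) point* is an EIR point that is not a local minimum but has no adjacent EIR point with a smaller value of $F$.

**Definition 2.2.** The $m+n$ hyperplanes $H_ix=h_i$ and $x_j=0$ are in *general position* if those passing through any one point have linearly independent normals. A *vertex* is then a point lying on $n$ of them.

**Lemma 2.2.** In general position, the EIR points are the points $(x,y(x))$ for which $x\ge0$ is a vertex. They are all nondegenerate, and adjacent ones share $n-1$ hyperplanes.

**Proof.** A complementary solution of (4) is determined by $x$. If $x$ lies on $k$ hyperplanes, this solution has $m+n-k$ positive variables. A basic solution has at most $m$, and $k\le n$. Thus, an EIR point has $k=n$ and is nondegenerate.

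Conversely, at a vertex, setting the zero variables to zero in the equations (4) determines $x$, and then $y$ and $\beta$. So the solution is basic.

Finally, only one variable becomes positive in passing to an adjacent point. Hence, at most one hyperplane is left. □

## 3. Simulation of a Counter Machine

**3.1. Control of the Scale.** From now on, a *routine* is a computer program without input that may print nonnegative integers and may halt.

**Definition 3.1.** If a routine $P$ prints the finite or infinite sequence $i_1,i_2,\ldots$, its *value* is

$$\xi(P)=\sum_j2^{-i_j}.$$

The routine is *admissible* if $\xi(P)\le1$, with equality if $P$ halts.

A counter machine has finitely many states and finitely many nonnegative integer counters. The current state and the set of zero counters select a rule, which gives the next state and a fixed increment for each counter.

Counter machines with increments in $\{-1,0,1\}$ simulate Turing machines (Ref. 17). We can therefore fix such a machine $\mathcal U$ with the following behavior. It starts with the index of a routine $P$ in counter $c_2$ and zero in the other counters. Each time $P$ prints $i$, it passes through a printing state with $c_1=i$. It enters a separate halting state if and only if $P$ halts.

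We extend $\mathcal U$ to a machine $\mathcal V$ with an additional counter $c_0$, initially zero. Each rule of $\mathcal V$ carries a *factor* in $\{0,\frac12,1,2\}$. The machine works as follows.

(a) A step of $\mathcal U$ that adds $\Delta$ to $c_1$ is executed with factor $\frac12$, and adds $1-\Delta$ to $c_0$.

(b) When $\mathcal U$ enters the printing state, $\mathcal V$ makes three steps with factor $1$ that change no counter. Then, as long as $c_0>0$, it decrements $c_0$ with factor $2$. When $c_0=0$, it executes the next step of $\mathcal U$ as in (a).

(c) When $\mathcal U$ halts, $\mathcal V$ makes a step with factor $1$ and a step with factor $0$, changing no counter, and stops.

Let $\rho_k$ be the factor of step $k$. Define the *scales* by $s_1=1$ and $s_{k+1}=\rho_ks_k$.

**Lemma 3.1.** If $P$ is admissible, all scales are at most $1$, and

$$\sum_ks_k=2+3\xi(P).\tag{5}$$

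**Proof.** Until the factor $0$ is used, the scale equals $2^{-c_0-c_1}$. This gives the first assertion. Put

$$T_k=s_1+\cdots+s_{k-1}+2s_k.$$

Then $T_1=2$ and $T_{k+1}-T_k=(2\rho_k-1)s_k$.

A step (a) leaves $T_k$ unchanged, and so do the two steps (c) taken together. A block (b) that starts with $c_1=i$, $c_0=j$, and scale $s=2^{-i-j}$ increases $T_k$ by

$$3s+3s(2^j-1)=3\cdot2^{-i}.$$

If the run is finite, its last scale is zero, and (5) follows. Otherwise, $T_k$ tends to $2+3\xi(P)$. The series then converges, so $s_k\to0$, and (5) follows again. □

**3.2. Register Instructions.** We store a configuration of $\mathcal V$ and its scale $s$ in a vector $r=(r_1,\ldots,r_I)$ of registers.

- For each state $\alpha$, a register $\mathrm{state}_\alpha$ equals $s$ if $\alpha$ is the current state, and $0$ otherwise.
- For each counter $c_i$, a register $\mathrm{count}_i$ equals $s2^{-c_i}$.
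- For each counter $c_i$ and each rule $\pi$, the auxiliary registers $\mathrm{zero}_i$, $\mathrm{rule}_\pi$, and $\mathrm{copy}_{\pi i}$ equal $0$.
- The last register $r_I$ equals $s$.

We call this vector the *encoding*. Its entries lie in $[0,s]$. In particular, it is the zero vector if $s=0$.

**Lemma 3.2.** There is a fixed list of instructions

$$r_{\kappa(j)}\leftarrow\ell_j(r)^+,\qquad j=1,\ldots,J,$$

with rational linear forms $\ell_j$, that transforms each encoding of positive scale $s$ in a run of $\mathcal V$ into the next encoding. All registers stay in $[0,2s]$ during its execution. The form $\ell_j$ involves neither $r_{\kappa(j)}$ nor $r_I$. The first instruction writes an auxiliary register. Only the last writes $r_I$, and $\ell_J=\sum_\alpha\mathrm{state}_\alpha$.

**Proof.** Write $S$ for the linear form $\sum_\alpha\mathrm{state}_\alpha$. Suppose that rule $\pi$ applies in state $\alpha(\pi)$ when the zero counters are those indexed by $Z(\pi)$. Let its next state be $\alpha'(\pi)$, its increments $\Delta_{\pi i}$, and its factor $\rho(\pi)$. Execute the following groups of instructions in order:

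$$\begin{aligned}
\mathrm{zero}_i&\leftarrow(2\,\mathrm{count}_i-S)^+,\\
\mathrm{rule}_\pi&\leftarrow\Big(\mathrm{state}_{\alpha(\pi)}-\sum_{i\in Z(\pi)}(S-\mathrm{zero}_i)-\sum_{i\notin Z(\pi)}\mathrm{zero}_i\Big)^+,\\
\mathrm{copy}_{\pi i}&\leftarrow(\mathrm{count}_i+\mathrm{rule}_\pi-S)^+,\\
\mathrm{state}_\alpha&\leftarrow\Big(\sum_{\pi:\,\alpha'(\pi)=\alpha}\rho(\pi)\,\mathrm{rule}_\pi\Big)^+,\\
\mathrm{count}_i&\leftarrow\Big(\sum_\pi\rho(\pi)2^{-\Delta_{\pi i}}\,\mathrm{copy}_{\pi i}\Big)^+.
\end{aligned}$$

Then set every auxiliary register to zero, and finally set $r_I\leftarrow S^+$.

The first group gives $\mathrm{zero}_i=s$ if $c_i=0$, and $0$ otherwise. The second gives $\mathrm{rule}_\pi=s$ for the applicable rule, and $0$ for all others. The third copies the counter registers for that rule and gives zero for the other rules. The remaining instructions produce the next encoding, whose scale is at most $2s$. □

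**3.3. Walk in a Polyhedral Cone.** We add a variable $q_j$ for each instruction. A positive value of $q_j$ will mark instruction $j$ as the current one. Let

$$p=(r,q)\in\mathbb R^{I+J},\qquad \bar q=\sum_jq_j,\qquad G(p)=\tfrac12\big(\|r\|^2+\|q\|^2+\bar q^{\,2}\big).$$

Let $K$ be an integer at least three times the sum of the absolute coefficients of each $\ell_j$. Define a cone $\mathcal K$ by

$$r\ge0,\qquad q\ge0,\tag{6a}$$

$$r_{\kappa(j)}-\ell_j(r)+K(\bar q-q_j+r_I)\ge0,\qquad 1\le j<J,\tag{6b}$$

$$r_I-\ell_J(r)+K(\bar q-q_J)\ge0.\tag{6c}$$

We call (6b) *constraint $j$*, and (6c) *constraint $J$*.

Let $e_i$ and $f_j$ be the unit vectors of the coordinates $r_i$ and $q_j$. We use the following $N=I+J+1$ directions.

| Direction $D$ | Slope $\nabla G(p)^TD$ |
|---|---|
| $A_i=-e_i$, for $1\le i\le I$ | $-r_i$ |
| $B_0=20(f_1+2e_{\kappa(1)})-2e_I$ | $20(q_1+\bar q+2r_{\kappa(1)})-2r_I$ |
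| $B_j=f_{j+1}+2e_{\kappa(j+1)}-f_j$, for $1\le j<J$ | $q_{j+1}+2r_{\kappa(j+1)}-q_j$ |
| $B_J=-f_J/2$ | $-(q_J+\bar q)/2$ |

**Definition 3.2.** A *move* of length $\sigma>0$ leads from $p\in\mathcal K$ to $p+\sigma D$, where $D$ is the unique direction of least slope at $p$ in the table, and $\sigma$ is the largest step along $D$ that stays in $\mathcal K$.

**Lemma 3.3.** Let $r$ be an encoding of scale $s>0$ in a run of $\mathcal V$, and let $r'$ be the next encoding. Then $2J+1$ moves lead from $(r,0)$ to $(r',0)$. The first has direction $B_0$ and length $s/2$, and no other has direction $B_0$. All lengths and all coordinates along the way lie in $[0,22s]$.

**Proof.** Let $r^0$ be $r$ with its last entry replaced by zero. Let $r^j$ be the result of applying the first $j$ instructions to $r^0$. By Lemma 3.2, we have $r^J=r'$, all entries of each $r^j$ lie in $[0,2s]$, and $r^j_I=0$ for $j<J$. Put

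$$X_j=(r^{j-1},0)+20s\,e_{\kappa(j)}+10s\,f_j,\qquad Y_j=(r^j,0)+10s\,f_j.$$

We show that the moves are

$$(r,0)\to X_1\to Y_1\to X_2\to\cdots\to X_J\to Y_J\to(r',0).$$

*Feasibility.* At $(r,0)$, the register $r_I$ is a largest register and equals $\ell_J(r)$. Hence, (6) holds. The same applies to $(r',0)$.

At $X_j$ and $Y_j$, all registers are at most $22s$, and $\bar q-q_i=10s$ for $i\ne j$. By the choice of $K$, every constraint $i\neq j$ holds. At both points, constraint $j$ reduces to

$$r_{\kappa(j)}\ge\ell_j(r^{j-1}).\tag{7}$$

The right-hand side is at most $2s$, so (7) holds at $X_j$. It holds at $Y_j$ by the definition of $r^j$.

*The move from $(r,0)$.* Since $r_{\kappa(1)}=0$ and $r_I=s$, the slope of $B_0$ is $-2s$. Every other slope is at least $-s$. A step $s/2$ along $B_0$ reaches $X_1$, and a longer one violates $r_I\ge0$.

*The move from $X_j$.* The slope of $A_{\kappa(j)}$ is at most $-20s$. The other $A_i$ have slopes at least $-2s$, and $B_1,\ldots,B_J$ have slopes at least $-10s$. The slope of $B_0$ is at least $200s-44s>0$. So $A_{\kappa(j)}$ is selected. It lowers $r_{\kappa(j)}$ to $\ell_j(r^{j-1})^+$, reaching $Y_j$. A longer step violates either (7) or $r_{\kappa(j)}\ge0$.

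*The move from $Y_j$.* The slope of $B_j$ is at most $-6s$. The $A_i$ have slopes at least $-2s$. If $j<J$, the slope of $B_J$ is $-5s$. All remaining slopes are nonnegative. So $B_j$ is selected. For $j<J$, a step $10s$ reaches $X_{j+1}$. For $j=J$, a step $20s$ reaches $(r',0)$. In either case, a longer step violates $q_j\ge0$. □

We now attach to the walk a *clock* $t$, which each move advances by its length. Denote the directions in the table by $D_1,\ldots,D_N$.

**Lemma 3.4.** The vectors $(D_i,1)$ form a basis of $\mathbb R^N$. There is a rational $\theta>0$ such that, from each admissible routine $P$, one can compute a rational point $(p_0,t_0)$ whose walk $(p_k,t_k)$ has the following properties.

(i) It stays in a bounded set independent of $P$, all its lengths are at most $22$, and $t_k\le0$.

(ii) If $P$ halts, it reaches $(0,0)$ after finitely many moves. Otherwise, it makes infinitely many moves.

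(iii) It converges to $\big(0,-3\theta(1-\xi(P))\big)$.

**Proof.** The directions other than $B_0$ form a triangular basis of $\mathbb R^{I+J}$. Let $\lambda$ be the linear form that equals $-1$ on each of them. Explicitly,

$$\lambda(e_i)=1,\qquad\lambda(f_j)=2+3(J-j).$$

Set $\theta=(1+\lambda(B_0))/2$, which is positive. The form $t+\lambda(p)$ vanishes on all the vectors $(D_i,1)$ except $(B_0,1)$. Therefore, these $N$ vectors are linearly independent.

Let $p_0=(r,0)$, where $r$ is the initial encoding for $P$, and let $t_0=-\lambda(p_0)-5\theta$. Lemma 3.3 describes the walk from this point. If $P$ halts, $p_k$ reaches zero. Otherwise, the walk is infinite, and $p_k\to0$ because the scales tend to zero.

The quantity $t+\lambda(p)$ changes only in moves along $B_0$. It increases by $\theta s$ for each machine step of scale $s$. By (5), its final or limiting value is

$$-5\theta+\theta(2+3\xi(P))=-3\theta(1-\xi(P)).$$

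This proves (iii). It also proves (ii), since an admissible routine that halts has value $1$.

Finally, the coordinates of $p_k$ and the lengths lie in $[0,22]$. The clock increases from $t_0$, which is bounded independently of $P$, to a nonpositive limit. This proves (i). □

## 4. Steepest-Descent Approach

**4.1. Realization by a Projection Problem.** The walk chooses its direction among the vertices of a simplex, whereas (3) uses a cube. We obtain the simplex by cutting off one corner of the cube. Copies of the clock make the constraints linearly independent, and further variables turn the objective into a Euclidean distance.

**Theorem 4.1.** There exist a rational $m\times n$ matrix $H$ with linearly independent rows and $m\le n-2$, and rational vectors $a$ and $v\ne0$, with the following properties. Problem PP with $h=0$ has the solution $0$. From each admissible routine $P$, one can compute a rational feasible point $x_0$ such that, for Zoutendijk's method started at $x_0$:

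(i) problem (3) has a unique solution at every nonfinal iterate;

(ii) the method terminates if and only if $P$ halts;

(iii) the iterates converge to $(1-\xi(P))v$;

(iv) the iterates lie in a bounded set independent of $P$.

**Proof.** Write the inequalities (6) as $g_l(p)\ge0$, $l=1,\ldots,L$. For $\omega=(p,t)$, let $\tau_1,\ldots,\tau_N$ be its coordinates in the basis $(D_i,1)$. Note that $\sum_i\tau_i=t$.

*The embedding.* For a sufficiently large integer $\gamma$, the rational quadratic form

$$\gamma\big(2G(p)+t^2\big)-\sum_{i=1}^N(2\tau_i-t)^2-(L+2)t^2\tag{8}$$

is positive definite. By completing squares, write it as a sum of terms $(\alpha/\beta)\psi(\omega)^2$, with positive integers $\alpha,\beta$ and rational linear forms $\psi$. For any positive integer $k$, such a term is the sum of $\alpha\beta k^2$ copies of $(\psi(\omega)/(\beta k))^2$. Taking $k$ large, we obtain a rational matrix $W$ such that (8) equals $\|W\omega\|^2$ and

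$$\|W(D_i,1)\|_\infty\le1,\qquad i=1,\ldots,N.$$

The variables of the projection problem are $x=(x',x'',x''')$. Define a linear map $x=E\omega$ by

$$x'_i=2\tau_i-t\quad(1\le i\le N),\qquad x''_l=t\quad(0\le l\le L+1),\qquad x'''=W\omega.$$

Then

$$\|E\omega\|^2=\gamma\big(2G(p)+t^2\big).\tag{9}$$

A left inverse of $E$ is

$$\omega(x)=\sum_{i=1}^N\tfrac12(x'_i+x''_0)(D_i,1).$$

Let $p(x)$ denote the $p$ part of $\omega(x)$.

*The constraints.* Let $Hx\le0$ be the system

$$\sum_{i=1}^Nx'_i+(N-2)x''_0\le0,\tag{10a}$$

$$x'''-W\omega(x)\le0,\tag{10b}$$

$$x''_l-x''_0-g_l(p(x))\le0,\qquad 1\le l\le L,\tag{10c}$$

$$\sum_{l=0}^{L+1}x''_l\le0.\tag{10d}$$

Only (10d) contains $x''_{L+1}$. Among the remaining rows, each row of (10b) and (10c) contains a variable that occurs in no other, and (10a) is nonzero. So the rows are linearly independent. Their number is $n-N\le n-2$.

At a point $E(p,t)$, the constraints (10a) and (10b) hold with equality. Such a point is feasible if and only if $p\in\mathcal K$ and $t\le0$.

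Let $c^T$ be the sum of the rows in (10a), (10b), and (10d). Set $a=Mc$, where $M>0$ is chosen below. Since $a$ is a nonnegative combination of constraint normals, the solution of problem PP is $0$.

*The directions.* Let $\mathcal Z$ be the polytope defined by $\|z\|_\infty\le1$, (10a), and (10b). On $\mathcal Z$, we have $c^Tz\le L+2$. Equality holds exactly when $z''=\mathbf 1$ and (10a), (10b) are equalities. In that case, the numbers $(z'_i+1)/2$ are nonnegative and sum to one, and $z$ is the corresponding convex combination of the vectors

$$z^i=E(D_i,1),\qquad i=1,\ldots,N.$$

Conversely, each $z^i$ lies in $\mathcal Z$ and satisfies $c^Tz^i=L+2$. Thus, $c^Tz$ is maximized over $\mathcal Z$ exactly on the simplex with vertices $z^1,\ldots,z^N$. Choose $\eta>0$ such that $c^Tz\le L+2-\eta$ at every other vertex of $\mathcal Z$.

Let $x_k=E(p_k,t_k)$ be the image of the walk of Lemma 3.4. Choose $\Omega$ such that $\|x_k\|_1\le\Omega$ for all $k$ and all admissible $P$. Fix an integer $M$ with

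$$M\eta>2\Omega,\qquad M(L+2)>\Omega+22n.\tag{11}$$

Suppose that the walk moves from $p_k$ along $D_i$. By the first inequality in (11), the function $(x_k-Mc)^Tz$ is smaller at every $z^j$ than at any vertex of $\mathcal Z$ outside the simplex. By polarizing (9),

$$(x_k-Mc)^Tz^j=\gamma\nabla G(p_k)^TD_j+\gamma t_k-M(L+2).$$

Hence, $z^i$ is the unique minimizer over $\mathcal Z$.

The feasible set of (3) is contained in $\mathcal Z$, because (10a) and (10b) are active at $x_k$. It contains $z^i$, because $x_{k+1}$ is feasible. Therefore, $z^i$ is the unique solution of (3).

*The stepsizes.* By the second inequality in (11), the optimal value of (3) is negative, and

$$\sigma'=\frac{M(L+2)-x_k^Tz^i}{\|z^i\|^2}>22.$$

The length of the move is at most $22$, and any longer step violates (10c). So the method goes from $x_k$ exactly to $x_{k+1}$.

If $P$ halts, the method reaches the solution $0$ and stops. Otherwise, it never stops. Lemma 3.4 gives (iii) with $v=E(0,-3\theta)$. □

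**4.2. Realization by a Bilevel Program.** It remains to translate the example into the positive orthant and to choose $\mu$.

**Theorem 4.2.** There exist a rational problem QBP, with hyperplanes in general position and rational minimum $(x^*,0)$, and a rational vector $v\ne0$, with the following properties. All EIR points are nondegenerate. From each admissible routine $P$, one can compute a rational point $(x_0,0)$ of the induced region such that, for the steepest descent method started there:

(i) the direction is unique at every nonfinal iterate;

(ii) the method terminates if and only if $P$ halts;

(iii) the iterates converge to $\big(x^*+(1-\xi(P))v,\,0\big)$.

**Proof.** Take $H$, $Mc$, $v$, and $\Omega$ from the preceding proof. Choose a rational $x^*>\Omega\mathbf 1$, and set

$$a=x^*+Mc,\qquad h=Hx^*.$$

We claim that $x^*$ can be chosen to give general position. For each family of the hyperplanes whose normals are dependent, fix a nontrivial relation $\sum_i\alpha_iH_i=\zeta^T$, where $\zeta$ is supported on the coordinate hyperplanes of the family. Since the rows of $H$ are independent, $\zeta\ne0$. A common point $x$ of the family would satisfy $\zeta^T(x-x^*)=0$ and $\zeta^Tx=0$. It therefore suffices to choose $x^*$ outside the finitely many hyperplanes $\zeta^Tx^*=0$. Lemma 2.2 then gives nondegeneracy.

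Choose an integer $\mu>2\nu(\Omega+M\|c\|_1)$, with $\nu$ as in Lemma 2.1. Translate the iterates of Theorem 4.1 by $x^*$. The translated points are positive, and Lemma 2.1 applies at each of them. By (2), the steepest descent method generates exactly these points, with $y=0$ throughout.

Lemma 2.1 also applies at $x^*$, where (3) has value zero. Thus, the convex function $\varphi$ has no descent direction at $x^*$, and $(x^*,0)$ is the minimum. □

**Remark 4.1.** Continuing the line search beyond $\sigma_{\max}$ does not help. Each of our steps ends on a hyperplane with $H_iz>0$, and only finitely many directions $z$ occur. If $\mu$ is large enough, the derivative of $\varphi$ along the ray is therefore positive just beyond the end of every step. It is negative before that point. So each step also minimizes $\varphi$ over the whole ray.

**4.3. Hybrid Approach.** The hybrid method of Ref. 1 pivots to better adjacent EIR points for as long as it can. If it reaches an LSIR point, it switches to steepest descent. The runs above can be made to begin at such a point.

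**Theorem 4.3.** From each admissible routine $P$, one can compute a rational problem QBP, with minimum $(x^*,0)$ and only nondegenerate EIR points, and an EIR point $u_0$, with the following property. The hybrid method started at $u_0$ makes no pivot and then generates the same upper level iterates as in Theorem 4.2.

**Proof.** We append rows to the system $Hx\le h$ of Theorem 4.2, each with its own lower level variable. Let $x_0,x_1,\ldots$ be the iterates for $P$.

First, append a row $\mathbf 1^Tx\le b$. Choose $b$ so large that this row is slack at $x^*$ and at all iterates, and so that its hyperplane contains no existing vertex. Avoiding the vertices preserves general position. Indeed, a violation would force the new hyperplane to contain a nonempty intersection of old ones, and every such intersection contains a vertex.

Put $g=x_0-a$. Let $\delta>0$ be a lower bound on the distance from $x_0$ to the hyperplanes that do not contain it. Choose a rational $\varepsilon$ with

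$$0<2\varepsilon<\min\{\delta,\ \|g\|-\|x_1-a\|\}.$$

At most $n-2$ hyperplanes pass through $x_0$. Append rows

$$\tilde g^T(x-x_0)\le0,\qquad\|\tilde g-g\|\le\varepsilon,$$

one at a time, until there are $n$. At each stage, $x_0$ is not yet a vertex, so we can find a rational $\tilde g$ whose hyperplane avoids all existing vertices. General position is preserved, and $u_0=(x_0,0)$ becomes a nondegenerate EIR point. At least two rows of this kind are appended.

If $\|x-a\|\le\|x_1-a\|$, then

$$\tilde g^T(x-x_0)\le\|g\|\big(\|x_1-a\|-\|g\|+2\varepsilon\big)<0.$$

So the new rows are slack at $x^*$ and at every $x_k$ with $k\ge1$. At $x_0$, they add to (1) nonnegative terms that vanish at its previous unique solution. Hence, the steepest descent iterates and the minimum are unchanged.

Now let $(x,y(x))$ be an EIR point adjacent to $u_0$. By Lemma 2.2, $x$ lies on $n-1$ of the hyperplanes through $x_0$, and therefore on one with a normal $\tilde g$. It also lies on a hyperplane that misses $x_0$, so $\|x-x_0\|\ge\delta$. Since $y(x)\ge0$,

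$$F(x,y(x))-F(u_0)\ge g^T(x-x_0)+\tfrac12\|x-x_0\|^2\ge\|x-x_0\|\big(\tfrac12\|x-x_0\|-\varepsilon\big)>0.$$

Thus, no adjacent EIR point is better than $u_0$.

Finally, $x_0$ is a vertex of the polytope $\{x\ge0:Hx\le h\}$, and $x_1-x_0$ is a feasible descent direction. Some edge of this polytope is therefore a descent direction at $x_0$, and it ends at an adjacent EIR point. So the pivoting phase reports an LSIR point rather than a local minimum, and steepest descent begins at $u_0$. □

## 5. Checking Termination and Convergence Is Undecidable

A set is in $\Sigma^0_1$ if membership can be written as $\exists k\,R$, and in $\Pi^0_2$ if it can be written as $\forall j\,\exists k\,R$, with $R$ decidable. Completeness refers to computable many-one reductions. We use two standard facts (Ref. 18): the halting problem is $\Sigma^0_1$-complete, and deciding whether a given machine enumerates an infinite set is $\Pi^0_2$-complete.

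Consider the fixed problem of Theorem 4.2, with optimal value $F^*$. To define the method from every rational point of the induced region, fix any computable rule that selects a rational optimal direction. This rule plays no role in the runs of Theorem 4.2. The iterates $u_k$ are then rational and computable, and $F(u_k)$ is nonincreasing. A finite run is extended by repeating its last iterate.

Put

$$u(\xi)=\big(x^*+(1-\xi)v,\,0\big),\qquad 0\le\xi\le1.$$

This segment lies in the induced region. By strong convexity, $F(u(\xi))$ is strictly decreasing in $\xi$. Let $\varepsilon_0=F(u(0))-F^*>0$.

**Theorem 5.1.** For the steepest descent method on the problem of Theorem 4.2, the following statements hold.

(i) The set of rational starting points from which the method terminates is $\Sigma^0_1$-complete.

(ii) The set of rational starting points from which it converges to the minimum is $\Pi^0_2$-complete.

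(iii) No computable function of the encoding length of the starting point bounds, for all terminating runs, the first index $k$ with $F(u_k)<F^*+\varepsilon_0$.

**Proof.** Termination is a $\Sigma^0_1$ property. By strong convexity, convergence to the minimum is equivalent to

$$\forall j\ge1\ \ \exists k:\quad F(u_k)<F^*+1/j,$$

which is a $\Pi^0_2$ property.

Given a Turing machine, let $P$ simulate it. If the machine halts, $P$ prints $0$ and halts. Otherwise, $P$ prints nothing. This routine is admissible, and Theorem 4.2 gives (i).

For the same routine, if the machine does not halt, then $u_k\to u(0)$, so $F(u_k)\ge F^*+\varepsilon_0$ for all $k$. If it halts, the run terminates with value $F^*$. A computable bound as in (iii) would therefore decide the halting problem.

Given a machine that enumerates a set, let $P$ print $j$ when the $j$th distinct element appears, for $j=1,2,\ldots$, and let $P$ never halt. This routine is admissible, and $\xi(P)=1$ if and only if the set is infinite. Theorem 4.2 gives (ii). □

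A real number is *left-computable* if the rational numbers below it can be enumerated by a machine. Such a number need not be computable (Ref. 15). An example in $[0,1]$ is the sum of $2^{-j}$ over the indices $j\ge1$ of the halting Turing machines.

**Theorem 5.2.** Let $\xi\in[0,1]$. On the problem of Theorem 4.2, the point $u(\xi)$ is the limit of a run from a rational starting point if and only if $\xi$ is left-computable. In particular, some such run converges to a noncomputable point.

**Proof.** Suppose that $u_k\to u(\xi)$. For rational $\alpha\in[0,1]$, we have $\alpha<\xi$ if and only if $F(u_k)<F(u(\alpha))$ for some $k$. Hence, $\xi$ is left-computable.

Conversely, a left-computable $\xi\in[0,1]$ is the limit of a computable nondecreasing sequence of dyadic rationals that starts at zero. Let $P$ write each increment as a finite sum of powers $2^{-i}$, print the exponents $i$, and never halt. Then $P$ is admissible and $\xi(P)=\xi$, so Theorem 4.2 applies.

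Since $x^*$ and $v\ne0$ are rational, $u(\xi)$ is computable only if $\xi$ is. □

With Theorem 4.1 in place of Theorem 4.2, the same proofs give both theorems for Zoutendijk's method on one fixed projection problem. With Theorem 4.3, the reductions show that termination of the hybrid method is $\Sigma^0_1$-hard and that its convergence to a local minimum is $\Pi^0_2$-hard, when the problem and the initial EIR point are the input.

## 6. Conclusions

The steepest descent method of Ref. 1 has no convergence guarantee under the assumptions of that paper. Adding the assumptions that both Hessians are the identity, that $\varphi$ is strongly convex, and that every direction is unique does not provide one. Even for a fixed problem, no decidable condition characterizes the successful starting points, and the successful runs have no computable iteration bound. These are limits of the method, since the problems themselves are equivalent to convex quadratic programs.

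The construction uses exact arithmetic, exact solutions of the direction problem, the maximum norm, and specially chosen starting points. Its dimension is fixed but large. We make no claim about perturbed data, about versions with antijamming tolerances, or about the particular initial EIR point that Ref. 1 obtains from the relaxed problem. The least number of upper level variables for which Theorem 5.1 holds remains to be determined.
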